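\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Y}{\mathbf Y}
\newcommand{\X}{\mathbf X}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\title{Correlation inequalities for network processes in a random environment: reduction to one customer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Jackson networks with bounded service rates whose routing is controlled by a finite Markovian environment, for example by breakdown and repair, in such a way that the steady state keeps its product form. Daduna and Szekli compared the one step correlations of two such networks, and ordered their spectral gaps when the routings or the environments are ordered. We prove a comparison theorem which needs no ordering. Every square integrable function can be replaced by one which is affine in the queue lengths and has no smaller variance, while the Dirichlet form grows at most by a factor $C\theta^4\Lambda$, for all routings and environments at once. Here $C$ is absolute and $\theta$ is a single node constant, which is finite if the gap is positive and at most $2$ for $M/M/s$ nodes. The number $\Lambda$ depends only on the loads. It is at most the number of nodes, and it stays bounded when the loads are balanced. Up to this factor, the spectral gap of the network is determined by the environment and one customer moving in it. An example shows that a factor of order $\Lambda$ is needed in the worst case.
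\end{abstract}

\section{Introduction}

We consider open Jackson networks \cite{jackson} in which nodes break down and are repaired according to an autonomous Markov process. Under suitable rerouting, the environment and the queue lengths are independent in steady state \cite{sauer-daduna}. Many networks with quite different behaviour in time therefore share one stationary distribution, and it is natural to compare them.

Daduna and Szekli \cite{ds16}, continuing \cite{ds08}, did this through one step correlations. Their main results (Theorems 3.3 and 3.4 of \cite{ds16}) give the difference of the correlations of two networks which differ either in the routing or in the breakdown-repair mechanism. The spectral gaps are then ordered if the routing matrices are ordered in every state of the environment, or if the generators of the environments are ordered (Proposition 4.3 and Corollary 4.9 there). These criteria do not cover a trade-off, such as better routing against slower repair, and they do not determine the size of the gap. Even for parallel queues in a common environment, Liggett's theorem on independent coordinates \cite{liggett} is not available, as is pointed out in \cite{ds16}.

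For unreliable networks with reversible routing, Lorek and Szekli \cite{lorek} characterized positivity of the gap and gave lower bounds of Cheeger type. These are quadratic in the gaps of the single nodes and deteriorate with the size of the network. Reliable networks are studied in \cite{ignatiouk,mao}. The reductions to one particle closest to ours are those of Hermon and Salez \cite{hermon-salez} for closed zero range processes with fixed routing, and of Caputo, Quattropani and Sau \cite{cqs} for boundary driven exchange models. The latter rests on the invariance of polynomials of given degree, which fails for queues. A single walker in a dynamic environment is treated in \cite{hermon-sousi}.

Our main result, Theorem \ref{thm:main}, is an inequality which reduces one step correlations to those of a finite Markov chain, consisting of the environment and one customer. No reversibility is assumed. It yields
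\[
\frac{\Gamma}{C\theta^4\Lambda}\le \Gap(Q^{\Z})\le\Gamma ,
\]
where $\Gamma$ is an eigenvalue of a finite matrix, $C$ is absolute, and $\theta$ and $\Lambda$ depend neither on the environment nor on the rerouting. Hence any two networks of the class in \cite{ds16} with positive gaps can be compared. For $J$ nodes of type $M/M/s$ with loads $\rho_j$ we have $\theta\le2$, and $\Lambda$ can be any integer such that at most $\Lambda$ nodes satisfy $1-\rho_j<(1-\rho_{\min})/\Lambda$. Thus the gap is determined up to an absolute constant in balanced heavy traffic, and also in moderate traffic with a bounded number of arbitrarily severe bottlenecks. In general one may take $\Lambda=J$, and Theorem \ref{thm:sharp} shows that a loss of order $J$ does occur.

Where the ordering hypotheses of \cite{ds16} hold, the comparisons there have constant $1$ and remain preferable. Our constant $C$ is large, so the results concern orders of magnitude.

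The paper is organized as follows. Section \ref{s:model} describes the networks and the parameters $\theta$ and $\Lambda$. Section \ref{s:corr} contains the comparison theorem, and Section \ref{s:appl} its applications to spectral gaps and asymptotic variances. Section \ref{s:sharp} deals with sharpness. The technical proofs are collected in Section \ref{s:proofs}.

\medskip\noindent{\bf Notation and conventions:}
The node set is $\tilde J=\{1,\dots,J\}$, and $\tilde J_0=\tilde J\cup\{0\}$ includes the outside. The unit vectors of $\mathbb N^J$ are $e_j$, and $e_0=0$. We put $T_ju(n)=u(n+e_j)$ and $\nabla_j=T_j-I$. Unmarked norms, inner products and adjoints refer to $L^2(\pi)$, where $\pi$ is the stationary law of the queue lengths. Inequalities between self-adjoint operators are meant in the sense of quadratic forms, and scalars stand for multiples of $I$. For a function $f(y,n)$ we write $f_y=f(y,\cdot)$. The positive and negative parts of a number $x$ are $x^+$ and $x^-$.

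\section{Stochastic networks in a random environment}\label{s:model}

\subsection{Environment and rerouting}

Customers arrive at rate $\lambda$. Node $j$ serves at rate $\mu_j(k)>0$ when $k\ge1$ customers are present, with $\mu_j(0)=0$ and $\sup_k\mu_j(k)<\infty$. We set $\mu_0\equiv\lambda$. The environment $\Y$ is an irreducible Markov process on a finite set $\cY$, with generator $Q^{\Y}=(q(y,z))$ and stationary distribution $\hat\pi$. In state $y$ customers are routed by a stochastic matrix $R^y=[r^y_{ij}]$ on $\tilde J_0$.

\begin{assumption}\label{a:rerouting}{\sc Rerouting.}
There is a positive vector $\eta=(\eta_j:j\in\tilde J_0)$ with $\eta_0=\lambda$ and $\eta R^y=\eta$ for all $y\in\cY$.
\end{assumption}

In \cite{ds16} the state $y$ is the set of broken down nodes. For given set functions $A$ and $B$, the breakdown rates are $A(z)/A(y)$ for $z\supset y$, and the repair rates are $B(y)/B(z)$ for $z\subset y$. If we take for $\cY$ the support of $\hat\pi$ and put $r^y_{jj}=1$ for $j\in y$, then Assumption \ref{a:rerouting} holds by Lemma 2.3 of \cite{ds16}. This includes stalling, skipping, and the scheme {\sc rs--rd} for reversible routing, in which a customer who selects a broken down node stays where he is.

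The network process $\Z=(\Y,\X)$ has the bounded generator
\begin{equation}\label{e:gen}
\begin{split}
Q^{\Z}f(y,n)={}&\sum_z q(y,z)f(z,n)\\
&+\sum_{i,j\in\tilde J_0}\mu_i(n_i)r^y_{ij}\big(f(y,n-e_i+e_j)-f(y,n)\big).
\end{split}
\end{equation}
We assume that $\Z$ is irreducible and that the weights below are summable. The stationary distribution is then $\tilde\pi=\hat\pi\otimes\pi$, where
\[
\pi=\bigotimes_{j=1}^J\pi_j,\qquad \pi_j(k)\propto\prod_{i=1}^k\frac1{m_j(i)},\qquad m_j(k)=\frac{\mu_j(k)}{\eta_j}.
\]
The mean and the variance of $\pi_j$ are denoted by $\bar n_j$ and $\sigma_j^2$.

\subsection{Parameters of the nodes}

The load of node $j$ is $\rho_j=1/\sup_km_j(k)<1$. Put
\[
\delta_j=\rho_j^{-1/2}-1,\quad \kappa_j^{\pm}=\sup_{k\ge0}\big(m_j(k+1)-m_j(k)\big)^{\pm},\quad
w_j=\max\{1/\kappa_j^+,\delta_j^{-2}\}.
\]
Let $P_j$ be the least constant with
$\Var_{\pi_j}\phi\le P_j\sum_k\pi_j(k)(\phi(k+1)-\phi(k))^2$ for all $\phi\in L^2(\pi_j)$. We assume that all $P_j$ are finite. This excludes only networks with spectral gap zero, see Section \ref{s:formula}. Testing with truncations of $\phi(k)=k$ gives $\sigma_j^2\le P_j$.

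\begin{defn}
The {\em node constant} is $\theta=\max_j\max\{1,\,P_j/w_j,\,w_j\kappa_j^-\}$. An integer $\Lambda\ge1$ is {\em admissible} if at most $\Lambda$ nodes satisfy
\begin{equation}\label{e:bottleneck}
1-\rho_j<(1-\rho_{\min})/\Lambda .
\end{equation}
For admissible $\Lambda$ we put $K=10^7\theta^4\Lambda$.
\end{defn}

These quantities depend only on $\pi$. Both $J$ and $\lceil H\rceil$ are admissible, where $H=(1-\rho_{\min})/(1-\rho_{\max})$. The next lemma is proved in Section \ref{s:single}.

\begin{lemma}\label{l:mms}
If all nodes are of type $M/M/s$, that is $\mu_j(k)=\mu_j(1)\min\{k,s_j\}$, then $\theta\le2$, whatever the loads and the numbers of servers are.
\end{lemma}

\section{One step correlation}\label{s:corr}

\subsection{Correlation formulas}\label{s:formula}

We write $\cE(f)=-\langle f,Q^{\Z}f\rangle_{\tilde\pi}$. The following formula is a symmetrized form of \cite[Proposition 3.2]{ds16}. Compare also \cite[Lemma 11]{hermon-salez}.

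\begin{prop}{\sc One step correlation formula.} For $f\in L^2(\tilde\pi)$,
\begin{equation}\label{e:form}
\cE(f)=\frac12\sum_{y\ne z}\hat\pi(y)q(y,z)\|f_y-f_z\|^2
+\frac12\sum_y\hat\pi(y)\sum_{i,j\in\tilde J_0}\eta_ir^y_{ij}\|(T_i-T_j)f_y\|^2 .
\end{equation}
\end{prop}
\begin{proof}
For $j\in\tilde J$ we have $T_j^*u(n)=m_j(n_j)u(n-e_j)$. So the second sum in \eqref{e:gen} equals $\sum_{i,j}\eta_ir^y_{ij}T_i^*(T_j-T_i)f_y$. Take the inner product with $f_y$ and complete the squares, using $\eta R^y=\eta$ here and $\hat\pi Q^{\Y}=0$ for the first sum.
\end{proof}

For $f=\phi(n_j)$ this gives $\cE(f)\le\eta_j\|\nabla_j\phi\|^2$. Hence the spectral gap vanishes if $P_j=\infty$.

We call a function {\em affine} if it has the form $c(y)+f_a(y,n)$, where
\[
f_a(y,n)=\sum_{j\in\tilde J}a(y,j)(n_j-\bar n_j),\qquad a:\cY\times\tilde J\to\mathbb R .
\]
Set $a(y,0)=0$ and $\langle a,b\rangle_1=\sum_{y,j}\hat\pi(y)\sigma_j^2a(y,j)b(y,j)$. By \eqref{e:form},
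\begin{equation}\label{e:affine}
\Var_{\tilde\pi}(c+f_a)=\Var_{\hat\pi}c+\langle a,a\rangle_1,\qquad
\cE(c+f_a)=-\langle c,Q^{\Y}c\rangle_{\hat\pi}+\cE_1(a),
\end{equation}
where
\begin{align*}
\cE_1(a)={}&\frac12\sum_{y\ne z}\hat\pi(y)q(y,z)\sum_{j\in\tilde J}\sigma_j^2\big(a(y,j)-a(z,j)\big)^2\\
&+\frac12\sum_y\hat\pi(y)\sum_{i,j\in\tilde J_0}\eta_ir^y_{ij}\big(a(y,i)-a(y,j)\big)^2 .
\end{align*}
This is the Dirichlet form of the {\em one customer chain} on $\cY\times\tilde J$. In it the environment runs as before, while a single customer jumps from $i$ to $j$ at rate $\eta_ir^y_{ij}/\sigma_i^2$ and is killed on reaching $0$.

\subsection{Comparison of one step correlations}

\begin{theorem}\label{thm:main}{\sc Reduction to one customer.}
Let $\pi$ be as in Section \ref{s:model}, and let $\Lambda$ be admissible. There is a map $f\mapsto f^{\#}$ from $L^2(\tilde\pi)$ to the affine functions, depending only on $\pi$ and $\Lambda$, such that
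\[
\Var_{\tilde\pi}f^{\#}\ge\Var_{\tilde\pi}f
\qquad\text{and}\qquad \cE(f^{\#})\le K\,\cE(f)
\]
for every environment and every rerouting satisfying Assumption \ref{a:rerouting} with queue length distribution $\pi$.
\end{theorem}

The coefficients of $f^\#$ are supplied by the next proposition, whose proof is postponed to Section \ref{s:proofs}. The obvious candidates $\|\nabla_ju\|$ satisfy (ii) but have no upper bound as in (i) with a constant that is uniform in the loads. It is this upper bound which controls the jumps of the environment.

\begin{prop}\label{p:seminorms}
There are seminorms $\alpha_1,\dots,\alpha_J$ on $L^2(\pi)$, depending only on $\pi$ and $\Lambda$, such that, with $\alpha_0=0$, for all $u\in L^2(\pi)$:
\begin{enumerate}
\item[(i)] $\Var_\pi u\le\sum_j\sigma_j^2\alpha_j(u)^2\le K\Var_\pi u$;
\item[(ii)] $(\alpha_i(u)-\alpha_j(u))^2\le K\|(T_i-T_j)u\|^2$ for $i,j\in\tilde J_0$;
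\item[(iii)] if $\Lambda\ge H$, then $|\Cov_\pi(u,n_j)|\le\sigma_j^2\alpha_j(u)$ for $j\in\tilde J$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
f^\#(y,n)=\pi(f_y)+\sum_j\alpha_j(f_y)(n_j-\bar n_j).
\]
The functions $f_y^\#$ and $f_y$ have the same mean, and $\Var_\pi f_y^\#\ge\Var_\pi f_y$ by (i). This gives the first inequality. For the second we compare the terms of \eqref{e:form}. By the triangle inequality for $\alpha_j$ and by (i),
\[
\|f^\#_y-f^\#_z\|^2\le\pi(f_y-f_z)^2+\sum_j\sigma_j^2\alpha_j(f_y-f_z)^2\le K\|f_y-f_z\|^2 .
\]
By (ii), $\|(T_i-T_j)f_y^\#\|^2=(\alpha_i(f_y)-\alpha_j(f_y))^2\le K\|(T_i-T_j)f_y\|^2$.
\end{proof}

\section{Applications}\label{s:appl}

\subsection{Comparison of spectral gaps}

As in \cite{ds16}, $\Gap(Q^{\Z})$ is the infimum of $\cE(f)/\Var_{\tilde\pi}f$ over nonconstant $f\in L^2(\tilde\pi)$. It is the best rate $\gamma$ in the bound $e^{-\gamma t}$ for the norm of the semigroup on centered functions. Put
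\[
\gamma_1=\min_{a\ne0}\frac{\cE_1(a)}{\langle a,a\rangle_1},\qquad \Gamma=\min\{\Gap(Q^{\Y}),\gamma_1\},
\]
with $\Gap(Q^{\Y})=\infty$ if $|\cY|=1$. Thus $\gamma_1$ is the least eigenvalue of a symmetric matrix of order $J|\cY|$. Irreducibility of $\Z$ gives $\Gamma>0$.

\begin{theorem}\label{thm:gap}{\sc Size of the spectral gap.}
For the networks of Section \ref{s:model} and every admissible $\Lambda$,
\[
\Gamma/K\le\Gap(Q^{\Z})\le\Gamma .
\]
In particular, for $M/M/s$ nodes $\Gamma/\Gap(Q^{\Z})$ is at most an absolute constant times $\Lambda$, and hence times $\min\{J,H\}$.
\end{theorem}
\begin{proof}
By \eqref{e:affine}, $\Gamma$ is the minimum of $\cE(f)/\Var_{\tilde\pi}f$ over nonconstant affine $f$. This gives the upper bound. For arbitrary $f$, Theorem \ref{thm:main} gives
$K\cE(f)\ge\cE(f^\#)\ge\Gamma\Var_{\tilde\pi}f^\#\ge\Gamma\Var_{\tilde\pi}f$. The last assertion follows from Lemma \ref{l:mms}.
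\end{proof}

\begin{cor}{\sc Simultaneous changes of routing, breakdown and repair.}
For any two networks $\Z$ and $\Z'$ as in Section \ref{s:model},
\[
\frac1{K'}\,\frac{\Gamma'}{\Gamma}\le\frac{\Gap(Q^{\Z'})}{\Gap(Q^{\Z})}\le K\,\frac{\Gamma'}{\Gamma}.
\]
If they have the same stationary distribution, and $\cE'(f)\le t\,\cE(f)$ holds for affine $f$, then $\Gap(Q^{\Z'})\le tK\Gap(Q^{\Z})$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:gap} to both networks. The last hypothesis implies $\Gamma'\le t\Gamma$.
\end{proof}

\begin{ex}\label{ex:line}{\sc An unreliable line.}
Let $\lambda=1$, let $r_{j-1,j}=r_{j,j-1}=1/2$ for $j\in\tilde J$ and $r_{00}=r_{JJ}=1/2$, and reroute by {\sc rs--rd}. Then $\eta_j=1$, and the edge $\{j-1,j\}$ is open when both its ends are up. Proposition 4.5 of \cite{ds16} does not apply for $J\ge2$, since only node $1$ is connected to the outside. Suppose that all nodes are single servers with load $\rho$, and that they change their status independently at rate $q$. With $\sigma^2=\rho/(1-\rho)^2$ we claim that, up to absolute constants,
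\[
\Gap(Q^{\Z})\asymp J^{-2}\min\{\sigma^{-2},q\}.
\]
Here $\Lambda=1$ is admissible and $\Gap(Q^{\Y})=2q$, so it suffices to estimate $\gamma_1$.

The test function $a(y,j)=j$ gives $\gamma_1\le3/(\sigma^2J^2)$. Next let $a(y,j)$ be the largest broken down node in $\{1,\dots,j\}$, or $0$ if there is none. The routing part of $\cE_1(a)$ vanishes. A change of status of node $k\le j$ alters $a(y,j)$ by an amount with second moment at most $6\cdot2^{k-j}$. So $\cE_1(a)\le6q\sigma^2J$, while $\langle a,a\rangle_1\ge\sigma^2J^3/6$. Thus $\gamma_1\le36q/J^2$.

For the lower bound, pass from $a(\cdot,j-1)$ to $a(\cdot,j)$ in at most five steps: declare the two nodes up, cross the edge, and restore their status. Declaring a node up at most doubles the density with respect to $\hat\pi$. So each squared increment in $L^2(\hat\pi)$ is at most a constant times $\max\{1,(q\sigma^2)^{-1}\}$ times a term of $\cE_1(a)$, and each term is used a bounded number of times. By Cauchy--Schwarz, $\langle a,a\rangle_1$ is at most a constant times $J^2\max\{\sigma^2,q^{-1}\}\cE_1(a)$.
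\end{ex}

\subsection{Asymptotic variance}

For centered $g$ the asymptotic variance of $t^{-1/2}\int_0^tg(Z_s)\,ds$ is $v(g)=2\langle g,(-Q^{\Z})^{-1}g\rangle_{\tilde\pi}$. For the one customer chain put
\[
v_1(b)=2\max_a\{2\langle b,a\rangle_1-\cE_1(a)\}.
\]

\begin{prop}{\sc Linear holding costs.}
Let $\Z$ be as in Section \ref{s:model} and let $b\ge0$. Then $v(f_b)\le10^7\theta^4\lceil H\rceil\,v_1(b)$. If $\Z$ is reversible, then also $v(f_b)\ge v_1(b)$.
\end{prop}
\begin{proof}
For $u=(-Q^{\Z})^{-1}g$ we have $\langle g,u\rangle_{\tilde\pi}=\cE(u)$. Hence
\[
v(g)\le2\sup_f\{2\langle g,f\rangle_{\tilde\pi}-\cE(f)\},
\]
with equality in the reversible case. Restriction to $f=f_a$ gives the lower bound. For the upper bound take $\Lambda=\lceil H\rceil$ and $a(y,j)=\alpha_j(f_y)/K$. Proposition \ref{p:seminorms}(iii) gives $\langle f_b,f\rangle_{\tilde\pi}\le K\langle b,a\rangle_1$, and Theorem \ref{thm:main} gives $\cE(f)\ge K\cE_1(a)$.
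\end{proof}

\section{Networks with many bottlenecks}\label{s:sharp}

Without an environment, $\Lambda$ is not needed. If $|\cY|=1$, the product Poincar\'e inequality and \eqref{e:variance} below give $\Var_\pi f\le4\theta\sum_j\sigma_j^2\|\nabla_jf\|^2$. Applying the definition of $\gamma_1$ to $(\nabla_jf(n))_j$ for each $n$ bounds this by $4\theta\cE(f)/\gamma_1$. With breakdowns the situation is different.

\begin{theorem}\label{thm:sharp}{\sc Sharpness.}
For every odd $J\ge3$ there is a reversible network of $J$ single servers with constant service rates, with breakdown and repair as in \cite{ds16} and with rerouting by {\sc rs--rd}, such that
\[
\Gap(Q^{\Z})\le2\cdot10^5\,\Gamma/J .
\]
\end{theorem}

Since $\theta\le2$ here and $J$ is admissible, the factor $\Lambda$ in Theorems \ref{thm:main} and \ref{thm:gap} cannot be replaced by $o(\Lambda)$. For $M/M/s$ nodes the worst value of $\Gamma/\Gap(Q^{\Z})$ has exact order $J$. We do not claim that the least admissible $\Lambda$ is optimal for every vector of loads, and the best dependence on $H$ alone remains open.

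\begin{proof}
Let $J=2p+1$, use the routing of Example \ref{ex:line}, and let $M\ge2$. For $j\in\{2l-1,2l\}$ let node $j$ have service rate $1+M^{-l}$. Then $\bar n_j=M^l$, $\sigma_j^2=M^l(M^l+1)$ and $\sum_j\sigma_j^2\le2\sigma_J^2$.

Only even nodes break down. We identify $y$ with the set of those $l\in\{1,\dots,p\}$ for which node $2l$ is down. Put $q_l=M^{-2l}$ and $A(y)=B(y)=\prod_{l\in y}q_l$, with $A=0$ and $B=1$ on sets containing an odd node. Then $\hat\pi$ is uniform, and $q(y,z)=\prod_{l\in y\triangle z}q_l$ for distinct nested sets $y,z$. Write $\partial_lc(y)=c(y\cup\{l\})-c(y\setminus\{l\})$. The transitions of node $2l$ alone contribute $\frac12q_l\,\hat\pi((\partial_lc)^2)$ to the Dirichlet form of $\Y$. Hence $\Gap(Q^{\Y})\ge2q_p\ge\sigma_J^{-2}$.

\emph{Lower bound for $\Gamma$.} Let $a_j=a(\cdot,j)$ and $a_j^l(y)=a_j(y\setminus\{l\})$. Since $q_l\sigma_j^2\ge1$ for $j\ge2l-1$, the form $\cE_1(a)$ dominates the sum of
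\begin{gather*}
\tfrac12\|a_1\|_{\hat\pi}^2,\qquad \|a_j-a_j^l\|_{\hat\pi}^2\quad(2l-1\le j\le2l+1),\\
\tfrac14\|a_j^l-a_{j+1}^l\|_{\hat\pi}^2\quad(2l-1\le j\le2l),
\end{gather*}
where $l$ runs through $1,\dots,p$. Follow the sequence $0,a_1,a_1^1,a_2^1,a_3^1,a_3,a_3^2,\dots$, and end with $a_{2l}^l,a_{2l}$ to reach an even node. Every $a_j$ is reached in at most $5p$ steps, so $\|a_j\|_{\hat\pi}^2\le20p\,\cE_1(a)$. Therefore
\begin{equation}\label{e:Gamma}
\Gamma\ge1/(40p\sigma_J^2).
\end{equation}

\emph{A nonlinear test function.} Let $\epsilon_l=6/(l+11)$ and $\tau_l=-\log(1-\epsilon_l)\le2\epsilon_l$. Put $t_l=\lceil\tau_lM^l\rceil$ and $s_l=n_1+\dots+n_{2l-1}$, and define
\[
f(y,n)=n_1+\dots+n_J+\max_{l\in y}(t_l-s_l)^+ ,
\]
where an empty maximum is $0$. The maximum does not involve $n_J$, so $\Var_{\tilde\pi}f\ge\sigma_J^2$. Let $M\to\infty$ with $p$ fixed. The variables $s_l/M^l$ converge jointly in law to independent standard exponential variables. For $0\le l\le p$ put
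\[
\Pi_l=\prod_{k=l+1}^p(1-\epsilon_k/2)=\prod_{k=l+1}^p\frac{k+8}{k+11}\le\Big(\frac{l+11}p\Big)^3 .
\]
We bound the contributions to $\cE(f)$.

A move inside the network changes $s_l$ only if node $2l$ is up, so it does not change $f$. An arrival increases $f$ by $1$ if $s_l\ge t_l$ for all $l\in y$, and leaves it unchanged otherwise. Hence the routing part of $\cE(f)$ tends to $\Pi_0/2\le666/p^3$.

Next, $0\le\partial_lf\le t_l$. Moreover $\partial_lf$ vanishes unless $s_l<t_l$ and $s_k>t_k-t_l$ for all $k\in y$ with $k>l$. As $t_l/M^k\to0$ for these $k$, the transitions of node $2l$ alone contribute in the limit at most
\[
\tfrac12\tau_l^2\epsilon_l\Pi_l\le2\epsilon_l^3\Pi_l\le432/p^3 .
\]
Finally, a transition of two or more nodes, the largest being $2l$, changes $f$ by $O(M^l)$ and has rate at most $M^{-2l-2}$. Its contribution tends to $0$.

So $\cE(f)\le1100/p^2$ for large $M$. By \eqref{e:Gamma}, $\Gap(Q^{\Z})\le44000\,\Gamma/p$, and $p\ge J/3$.
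\end{proof}

\section{Proof of the correlation inequalities}\label{s:proofs}

We measure all partial differences of $u$ in one common negative Sobolev norm. The use of such norms to bound a variance goes back to Ne\v cas; a dimension free version for log-concave measures is in \cite{barthe-klartag}. The obstacle to the reverse inequality is the boundary $n_j=0$ of a heavily loaded queue. We smooth it out by Yosida approximations, first on one scale for all nodes, and then on the individual scales of the bottlenecks. What is lost in the second smoothing is recovered by an analogue of Bogovski\u\i's solution of the divergence equation \cite{bogovskii}.

\subsection{Single nodes}\label{s:single}

In this subsection we fix a node, drop its index where possible, and work in $L^2(\pi_j)$. The operators $T^*T$ and $TT^*$ are multiplication by $m(k)$ and by $m(k+1)$. Hence
\begin{equation}\label{e:comm}
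\|T\|=1+\delta,\qquad-\kappa^-\le\nabla\nabla^*-\nabla^*\nabla\le\kappa^+ .
\end{equation}
The kernel of $\nabla$ consists of the constants. The operator $\nabla^*$ is injective, since $\nabla^*v=0$ means $v(0)=0$ and $v(k)=m(k)v(k-1)$. By polar decomposition, $1/P$ is therefore the bottom of the spectrum of $\nabla\nabla^*$. In particular
\begin{equation}\label{e:bottom}
\nabla\nabla^*\ge1/(\theta w).
\end{equation}
Let $x(k)=k-\bar n$. Then $1=\langle x,\nabla^*1\rangle\le\sigma\sqrt{\kappa^+}$ by \eqref{e:comm}. For $u=\sigma+x$ we have $\sigma=\langle u,\nabla u\rangle\le\delta\|u\|^2=2\delta\sigma^2$. Thus
\begin{equation}\label{e:variance}
w/4\le\sigma^2\le P\le\theta w .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:mms}]
We use the standard weighted estimate for birth-death processes, cf.\ \cite{doorn}. Here $\kappa^-=0$ and $m(k)=\kappa^+\min\{k,s\}$. Let $\xi_k=\max\{1,\sqrt{m(k)}\}$. From $2v(k)v(k+1)\le\xi_{k+1}v(k)^2+v(k+1)^2/\xi_{k+1}$ we obtain $\|\nabla^*v\|^2\ge\sum_k\pi_j(k)c_kv(k)^2$, where
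\begin{align*}
c_k&=1+m(k+1)-\xi_{k+1}-m(k)/\xi_k\\
&=(\xi_k-1)^2+\psi(m(k+1))-\psi(m(k))
\end{align*}
and $\psi(t)=t-\max\{1,\sqrt t\}$. The slope of $\psi$ is at least $1/2$. So $c_k\ge\kappa^+/2$ for $k<s$, and $c_k=\delta^2$ for $k\ge s$. Hence $P\le2w$.
\end{proof}

Let $h=1/(2\max_i\delta_i)$, the same number for all nodes, and define
\[
U_j=(I-h\nabla_j)^{-1},\quad\Delta_j=\nabla_jU_j,\quad d_j=\sqrt{w_j}\,\Delta_j,\quad N_j=d_j^*d_j .
\]
The Neumann series for $((1+h)I-hT_j)^{-1}$ gives $\|U_j\|\le(1-h\delta_j)^{-1}\le2$. We have
\begin{equation}\label{e:yosida}
\Delta_j=\frac{U_j-I}h=\frac{T_jU_j-I}{1+h},\qquad\Delta_i-\Delta_j=U_iU_j(T_i-T_j),
\end{equation}
also for the index $0$, with $U_0=I$ and $\Delta_0=0$. The kernel of $d_j$ is that of $\nabla_j$. Let $F$ be the set of nodes which satisfy \eqref{e:bottleneck} and have $w_j=\delta_j^{-2}$. Then $|F|\le\Lambda$.

\begin{lemma}\label{l:node}
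\begin{enumerate}
\item[(a)] For all $j$, $N_j\le d_jd_j^*+16\theta$ and $I+N_j\le52\theta^2d_jd_j^*$.
\item[(b)] For $j\notin F$, $d_jd_j^*\le16\Lambda(I+N_j)$ and $d_jd_j^*\le N_j+16\Lambda^2$.
\item[(c)] For $j\in F$ there is $\ell_j>0$ with $\|d_j+\ell_j\|\le\ell_j+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W=I-h\nabla$, $V_1=W^*W$ and $V_2=WW^*$. Then $V_1,V_2\ge1/4$ and
\[
V_2-V_1=h^2(\nabla\nabla^*-\nabla^*\nabla),\qquad h^2(\Delta\Delta^*-\Delta^*\Delta)=V_1^{-1}-V_2^{-1}.
\]
Inversion reverses the operator order, and $(V_i+t)^{-1}\ge V_i^{-1}-16t$ for $t\ge0$. So \eqref{e:comm} gives
\begin{equation}\label{e:comm2}
-16w\kappa^-\le dd^*-d^*d\le16w\kappa^+ .
\end{equation}
This proves the first part of (a). Since $v=U^*v-h\Delta^*v$ and $\Delta^*=\nabla^*U^*$, \eqref{e:bottom} and $h\le\sqrt w/2$ give
\[
\|v\|\le(\sqrt{\theta w}+h)\|\Delta^*v\|\le(\sqrt\theta+\tfrac12)\|d^*v\| .
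\]
Thus $I\le3\theta\,dd^*$, and the second part of (a) follows from the first.

If $w=1/\kappa^+$, then the inequalities in (b) follow from \eqref{e:comm2}. Suppose that $w=\delta^{-2}$, and let $\ell=1/((1+h)\delta)$. Then $d+\ell=\ell\,TU$ and
\[
\|TU\|\le\frac{1+\delta}{1-h\delta}\le1+\frac2\ell .
\]
This proves (c). Expanding $\|(d^*+\ell)v\|^2\le(\ell+2)^2\|v\|^2$ gives
\[
\|d^*v\|^2\le(4\ell+4)\|v\|^2+2\ell\|v\|\,\|dv\| .
\]
Now $1/(1+h)\le1-\rho_{\min}$ and $\delta_j\ge(1-\rho_j)/2$. If $j\notin F$, then \eqref{e:bottleneck} fails, and so $\ell\le2\Lambda$. The right side is then at most $12\Lambda\|v\|^2+4\Lambda\|v\|\|dv\|$, which implies both parts of (b).
\end{proof}

\subsection{A common negative norm}

Put $N=\sum_jN_j$, $N^{(j)}=N-N_j$ and
\[
\|u\|_-=\langle u,(I+N)^{-1}u\rangle^{1/2}=\sup\{\langle u,v\rangle:\langle v,(I+N)v\rangle\le1\}.
\]
If $V$ is positive and invertible and acts only on coordinates other than $j$, then $(V+d_jd_j^*)d_j=d_j(V+N_j)$. Hence
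\begin{equation}\label{e:resolvent}
d_j^*(V+d_jd_j^*)^{-1}d_j=N_j(V+N_j)^{-1}.
\end{equation}
Set
\[
L=\theta\Lambda,\qquad\varepsilon=\frac1{8L},\qquad S=\prod_{k\in F}(I-\varepsilon d_k)^{-2}.
\]
The inverses exist, because $\langle v,d_kv\rangle\le2\|v\|^2$ for $k\in F$ by Lemma \ref{l:node}(c). The operator $S$ commutes with all $d_j$.

\begin{lemma}\label{l:negative}
We have $\|S\|\le2$, and for all $u\in L^2(\pi)$,
\[
\frac{\Var_\pi(Su)}{52\theta^2}\le\sum_j\|Sd_ju\|_-^2\le704L\|u\|^2 .
\]
\end{lemma}
\begin{proof}
Write $g=Su$, so that $Sd_ju=d_jg$. By Lemma \ref{l:node}(a), $I+N\le52\theta^2(t+N^{(j)}+d_jd_j^*)$ for every $t>0$. Inverting, using \eqref{e:resolvent} and summing over $j$, we get
\[
52\theta^2\sum_jd_j^*(I+N)^{-1}d_j\ge N(t+N)^{-1}.
\]
The kernel of $N$ consists of the constants, so $t\downarrow0$ gives the lower bound.

For $j\notin F$, Lemma \ref{l:node}(b) gives $I+N^{(j)}+d_jd_j^*\le17\Lambda(I+N)$. By \eqref{e:resolvent},
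\begin{equation}\label{e:regular}
\sum_{j\notin F}\|d_jg\|_-^2\le17\Lambda\sum_{j\notin F}\langle g,N_j(I+N)^{-1}g\rangle\le17\Lambda\|g\|^2 .
\end{equation}
For $k\in F$ let $B_k=4-d_k-d_k^*\ge0$. If $\langle v,(I+N)v\rangle\le1$, then $\|(4-d_k)v\|^2\le17$ and $\langle v,B_kv\rangle\le5$. We apply Cauchy--Schwarz to both terms of
$\langle d_kg,v\rangle=\langle g,(4-d_k)v\rangle-\langle g,B_kv\rangle$ and obtain
\begin{equation}\label{e:trace}
\|d_kg\|_-^2\le22\big(\|g\|^2+\langle g,B_kg\rangle\big).
\end{equation}
Furthermore,
\[
(I-\varepsilon d_k)^*(I-\varepsilon d_k)=1-4\varepsilon+\varepsilon B_k+\varepsilon^2N_k\ge(1-4\varepsilon)(I+\varepsilon B_k).
\]
These inequalities concern different coordinates and may be multiplied. Since $(1-4\varepsilon)^{|F|}\ge1/2$, the operator $W_F=\prod_{k\in F}(I-\varepsilon d_k)$ satisfies $2W_F^*W_F\ge I+\varepsilon\sum_{k\in F}B_k$. Applying this twice to $u=W_F^2g$ gives
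\[
\|g\|^2+\varepsilon\sum_{k\in F}\langle g,B_kg\rangle\le2\|W_Fg\|^2\le4\|u\|^2 .
\]
In particular $\|S\|\le2$. By \eqref{e:regular} and \eqref{e:trace}, $\sum_j\|d_jg\|_-^2$ is at most $176L$ times the left side.
\end{proof}

\subsection{The remainder of the smoothing}

Define
\[
N'=\sum_{j\notin F}N_j,\qquad G=\varepsilon^{-2}+\sum_{k\in F}d_kd_k^*+N',\qquad\Phi=(I+\varepsilon\sqrt{N'})^{-2}S .
\]

\begin{lemma}\label{l:remainder}
For all $u\in L^2(\pi)$,
\[
\frac{\|u-\Phi u\|^2}{2400L}\le\sum_j\langle d_ju,G^{-1}d_ju\rangle\le\|u\|^2 .
\]
\end{lemma}
\begin{proof}
Recall that $\varepsilon^{-2}=64L^2$. We use Lemma \ref{l:node}(a) for the nodes of $F\setminus\{j\}$, and Lemma \ref{l:node}(b) for $j$ if $j\notin F$. This costs at most $16\theta\Lambda+16\Lambda^2\le32L^2$, so $G\ge I+N^{(j)}+d_jd_j^*$ for every $j$. By \eqref{e:resolvent}, $\sum_jd_j^*G^{-1}d_j\le N(I+N)^{-1}\le I$, which is the upper bound.

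For the lower bound we treat all nodes outside $F$ as one coordinate, labelled $o$. Put $d_o=-\sqrt{N'}$ and $F'=F\cup\{o\}$. Then $G=\varepsilon^{-2}+\sum_{k\in F'}d_kd_k^*$. For $j\notin F$ the operator $V=G-N_j\ge16\theta$ acts on the other coordinates, and $G\le2(V+d_jd_j^*)$ by Lemma \ref{l:node}(a). So \eqref{e:resolvent} gives $2d_j^*G^{-1}d_j\ge N_jG^{-1}$. As $N'$ commutes with $G$,
\begin{equation}\label{e:outside}
d_o^*G^{-1}d_o=N'G^{-1}\le2\sum_{j\notin F}d_j^*G^{-1}d_j .
\end{equation}

With $\ell_o=\|d_o\|$ we have $\|d_k+\ell_k\|\le\ell_k+2$ for all $k\in F'$, and these operators act on different tensor factors. Let
\[
\Omega=\prod_{k\in F'}\{z_k\in\mathbb C:|z_k+\ell_k|\le\ell_k+2\}.
\]
For functions $\psi_1,\dots,\psi_r$ holomorphic near $\Omega$ we have von Neumann's inequality
\begin{equation}\label{e:vN}
\sum_i\psi_i(d)\psi_i(d)^*\le\sup_\Omega\sum_i|\psi_i|^2 .
\end{equation}
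Indeed, by the theorem of Sz.-Nagy \cite{nagy}, the nonnegative powers of a Hilbert space contraction are the compressions of the powers of one unitary operator on a larger space. Apply this to each $(d_k+\ell_k)/(\ell_k+2)$ after complexification, and take tensor products. By their Taylor series, the $\psi_i(d)$ are the compressions of the $\psi_i(\hat d)$ for commuting normal operators $\hat d_k$ with joint spectrum in $\Omega$. The spectral theorem gives \eqref{e:vN}.

Now let
\[
\varphi_s(z)=\prod_{k\in F'}(1-sz_k)^{-2},\qquad\Psi_k(z)=\int_0^\varepsilon\frac{2\varphi_s(z)}{1-sz_k}\,ds .
\]
Then $\Phi=\varphi_\varepsilon(d)$, and differentiation in $s$ shows that $\varphi_\varepsilon(z)-1=\sum_{k\in F'}z_k\Psi_k(z)$. On $\Omega$ we have $\operatorname{Re}z_k\le2$. For $0\le s\le\varepsilon$ it follows that
\[
|1-sz_k|\ge\tfrac34,\qquad|1-sz_k|^2\ge(1-4\varepsilon)(1+s^2|z_k|^2).
\]
Since $(1-4\varepsilon)^{|F'|}\ge1/4$, we get $|\varphi_s(z)|\le4/(1+s^2|z|^2)$, where $|z|$ is the Euclidean norm. Therefore
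\[
|\Psi_k(z)|\le\tfrac{32}3\min\{\varepsilon,2/|z|\},\qquad|\Psi_k(z)|^2(\varepsilon^{-2}+|z|^2)\le600 .
\]
Apply \eqref{e:vN} to the functions $\varepsilon^{-1}\Psi_k$ and $z_l\Psi_k$, $l\in F'$. The result is $\Psi_k(d)G\Psi_k(d)^*\le600$, or equivalently $\|\Psi_k(d)v\|^2\le600\langle v,G^{-1}v\rangle$ for all $v$. As $|F'|\le2L$,
\[
\|\Phi u-u\|^2=\Big\|\sum_{k\in F'}\Psi_k(d)d_ku\Big\|^2\le1200L\sum_{k\in F'}\langle d_ku,G^{-1}d_ku\rangle .
\]
Together with \eqref{e:outside} this completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:seminorms}]
Define
\[
\cM=S^*(I+N)^{-1}S+LG^{-1},\qquad\alpha_j(u)=100\,\theta\,\langle\Delta_ju,\cM\Delta_ju\rangle^{1/2}.
\]
Then $0\le\cM\le5$. By \eqref{e:yosida},
\[
(\alpha_i(u)-\alpha_j(u))^2\le5\cdot10^4\theta^2\|(\Delta_i-\Delta_j)u\|^2\le8\cdot10^5\theta^2\|(T_i-T_j)u\|^2,
\]
which proves (ii).

For (i) we may assume that $\pi(u)=0$, since $\Delta_j1=0$. Put
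\[
I_1=\sum_j\|Sd_ju\|_-^2,\qquad I_2=L\sum_j\langle d_ju,G^{-1}d_ju\rangle ,
\]
so that $\sum_jw_j\alpha_j(u)^2=10^4\theta^2(I_1+I_2)$. Lemmas \ref{l:negative} and \ref{l:remainder} give $I_1+I_2\le705L\|u\|^2$. By \eqref{e:variance},
\[
\sum_j\sigma_j^2\alpha_j(u)^2\le705\cdot10^4\,\theta^3L\|u\|^2\le K\|u\|^2 .
\]
The operator $(I+\varepsilon\sqrt{N'})^{-2}$ is a contraction which fixes constants, so $\Var_\pi(\Phi u)\le\Var_\pi(Su)$. The same two lemmas and \eqref{e:variance} now yield
\begin{align*}
\Var_\pi u&\le\big(\sqrt{52\theta^2I_1}+\sqrt{2400I_2}\big)^2\le2500\,\theta^2(I_1+I_2)\\
&=\tfrac14\sum_jw_j\alpha_j(u)^2\le\sum_j\sigma_j^2\alpha_j(u)^2 .
\end{align*}

For (iii), note that $\Lambda\ge H$ implies $F=\emptyset$ and $S=I$. Hence $\alpha_j(u)\ge50\theta\|d_ju\|_-/\sigma_j$. On $L^2(\pi_j)$ the operator $d_j^*$ is bounded below, so its range is the space of all centered functions. Choose $v=v(n_j)$ with $d_j^*v=n_j-\bar n_j$. By Lemma \ref{l:node}(a),
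\[
\langle v,(I+N)v\rangle=\langle v,(I+N_j)v\rangle\le52\theta^2\sigma_j^2 .
\]
Thus $|\Cov_\pi(u,n_j)|=|\langle d_ju,v\rangle|\le\sqrt{52}\,\theta\sigma_j\|d_ju\|_-\le\sigma_j^2\alpha_j(u)$.
\end{proof}

\end{document}
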